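# Arithmetic Criteria for the Identification of Linear Time-Varying Systems on Dense Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aubel and Bölcskei found the critical density $1/2$ for the stable identification of linear time-varying (LTV) systems whose delay-Doppler shifts lie on a lattice. We study what remains possible when no density condition is imposed on the support. The lattice has density $D>1$, the weights are absolutely summable, and stability is measured under an a priori bound on their $\ell^1$-norm. For probing signals with finite $L^2$-moments of order $s>1$ in time and frequency, we prove that the critical Hölder exponent is
$$\min\Big\{\frac1{s+1},\frac{e^{-\kappa}}{s}\Big\},\qquad \kappa=\limsup_{q\to\infty}\frac1q\log\log\frac{2}{\operatorname{dist}(qD,\mathbb Z)}.$$
In the Feichtinger algebra, a single probing signal attains every exponent below $1$ if $D$ is irrational. If $D$ is rational, no signal in this algebra guarantees uniqueness beyond density $1/2$.

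## I. Introduction

Let $\Xi\subset\mathbb R^2$ be a lattice of density $D$. An LTV system with delay-Doppler shifts in $\Xi$ and weights $c\in\ell^1(\Xi)$ responds to a probing signal $x$ with
$$(\mathcal H_cx)(t)\triangleq\sum_{(\tau,\nu)\in\Xi}c_{\tau,\nu}\,x(t-\tau)e^{-2\pi i\nu t}.\tag{1}$$
Aubel and Bölcskei [1] showed that a Gaussian distinguishes any two such systems whose supports have upper Beurling density below $1/2$. They also showed that, for $D>1$, no probing signal in the Feichtinger algebra gives Lipschitz stability beyond $1/2$. This converse leaves open whether denser systems are still determined by their response, and with what accuracy.

*Contributions:* We answer these questions for the class of all systems (1) on a given lattice. The answer is governed by the arithmetic of $D$. For rational $D>1$, the threshold $1/2$ cannot be improved even if only uniqueness is required. For irrational $D$, the threshold disappears at the price of an arbitrarily small loss in the Hölder exponent. Our main result determines the critical exponent, for every $D>1$, when the probing signal must have finite moments of order $s>1$. It equals $1/(s+1)$ unless $D$ admits doubly exponentially accurate rational approximations.

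*Relation to prior work:* The identification problem goes back to Kailath [3], and fully occupied lattices were treated by Kozek and Pfander [4]. Finite sets have density zero, so for $D>1$ the stability constant in [1] has to depend on the supports. Vlačić, Aubel, and Bölcskei [2] obtain uniform statements, also off the lattice, by measuring density uniformly over the class. Their threshold is again $1/2$.

Uniqueness in (1) is an independence property of a Gabor system. For finitely supported weights it holds for every $x\ne0$, by Linnell's theorem [5]. For windows in the Feichtinger algebra, Gröchenig showed that independence with bounded weights is equivalent to the Riesz property [6]. He also showed that every redundant Gabor *frame* with such a window satisfies a nontrivial $\ell^1$-relation, and deduced upper estimates for the lower Riesz bounds of its finite sections [7]. The signals constructed below therefore do not generate frames. We know of no earlier $\ell^1$-independent Gabor system on a lattice of density greater than one with a window in this algebra. A commutative analogue is Katznelson's construction of uniqueness sets of positive measure [8].

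We use the restricted isometry estimates of [9], [10] and the matrix representation of Zibulski and Zeevi [11]. Our thin pulse trains are related to Kailath's sounding signals and Rieffel's projections [12]. The successive conjugations in Section IV-B follow an idea of Anosov and Katok [13]. The first step of Section IV-C is a dimension count in the manner of [14] and gives a variant of the estimate in [7]. The telescoping product in Section V-A is a form of Richardson iteration, used for a similar purpose in [15].

*Notation:* We write $\|\cdot\|$ for the $L^2(\mathbb R)$-norm, $\|\cdot\|_r$ for sequence norms, and $(\mathcal T_\tau x)(t)\triangleq x(t-\tau)$. The Feichtinger algebra is $S_0$. The space $Q_s$ of signals with finite moments of order $s$ has the norm
$$\|x\|_{Q_s}^2\triangleq\int(1+t^2)^s\big(|x(t)|^2+|\hat x(t)|^2\big)\,dt.$$
These spaces form an interpolation scale, and $Q_s\subset S_0$ for $s>1$. See [16] for background. Constants $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $D$, $s$, and the parameters fixed at the start of a proof.

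## II. Problem formulation

Throughout, $D>1$. The norms $\|c\|_2$ and $\|c\|_1$ are the system norm and the total variation norm of [1]. The systems (1) form a vector space $\mathscr H(\Xi)$, so the following definition also covers differences of systems.

**Definition 1** (Hölder identifiability). Let $0<\vartheta\le1$. A signal $x$ *identifies $\mathscr H(\Xi)$ with exponent $\vartheta$* if there is a constant $C$ such that
$$\|c\|_2\le C\,\|\mathcal H_cx\|^{\vartheta}\,\|c\|_1^{1-\vartheta}\qquad\text{for all }c\in\ell^1(\Xi).\tag{2}$$

The case $\vartheta=1$ is the lower bound required in [1]. For $\rho\ge1$, define the nonincreasing function
$$\sigma_x(\rho)\triangleq\inf\big\{\|\mathcal H_cx\|:\ \|c\|_2=1,\ \|c\|_1\le\rho\big\}.$$
By homogeneity, (2) is equivalent to
$$\sigma_x(\rho)\gtrsim\rho^{-\gamma}\quad(\rho\ge1),\qquad\gamma\triangleq1/\vartheta-1.\tag{3}$$

## III. Main results

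**Definition 2** (Resonance exponent). With $q$ running through the positive integers, set
$$\kappa\triangleq\limsup_{q\to\infty}\frac1q\log\log\frac2{\operatorname{dist}(qD,\mathbb Z)}\in[0,\infty].$$

Thus $\kappa=\infty$ for rational $D$, and $\kappa=0$ for every irrational $D$ that is not a Liouville number. Suitable continued fractions realize all values in between.

**Theorem 1** (Arithmetic criterion for identifiability). *Let $D>1$, $s>1$, and*
$$\vartheta^*\triangleq\min\{1/(s+1),\ e^{-\kappa}/s\}.$$

a) *If $0<\vartheta<\vartheta^*$, some $x\in Q_s$ identifies $\mathscr H(\Xi)$ with exponent $\vartheta$.*

b) *If $\vartheta^*<\vartheta\le1$, no $x\in Q_s$ does.*

Hölder identification by such signals is therefore possible exactly when $\kappa<\infty$. The critical exponent starts to deteriorate at $\kappa=\log(1+1/s)$. We make no claim at $\vartheta=\vartheta^*$.

Without a moment condition, only the rationality of $D$ matters.

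**Theorem 2** (Probing signals in $S_0$). *Let $D>1$.*

a) *If $D$ is irrational, there is an $x\in S_0$ such that, for all $r\in[1,2)$ and all nonzero $c\in\ell^r(\Xi)$,*
$$\|c\|_2\le\exp\!\big(C_r\sqrt{\log\rho\,\log\log\rho}\,\big)\|\mathcal H_cx\|,\qquad\rho\triangleq16\|c\|_r/\|c\|_2.$$
*In particular, $x$ identifies $\mathscr H(\Xi)$ with every exponent $\vartheta<1$.*

b) *For every $x\in S_0$, there is a nonzero $c\in\ell^2(\Xi)$ with $\mathcal H_cx=0$, and $\sigma_x(\rho)=O(1/\log\rho)$ as $\rho\to\infty$.*

c) *If $D$ is rational, $\alpha>1/2$, and $x\in S_0$, then two distinct systems in $\mathscr H(\Xi)$, each with support of upper Beurling density at most $\alpha$, have the same response to $x$.*

By b), the ranges $r<2$ and $\vartheta<1$ in a) are optimal. The optimal subpolynomial factor in a) is not determined here.

## IV. Proof of Theorem 1

### A. Preparatory material

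A matrix of determinant one maps $\Xi$ onto $\mathbb Z\times D^{-1}\mathbb Z$. The associated metaplectic operator is unitary, preserves $S_0$ and $Q_s$, and changes the weights only by unimodular factors. We may thus assume $\Xi=\mathbb Z\times D^{-1}\mathbb Z$. We index its points by $\lambda=(j,l)\in\mathbb Z^2$ and write $\pi(\lambda)$ for the corresponding shifts. Then
$$\mathcal H_cx=\sum_j\mathcal T_j(g_jx),\qquad g_j(t)\triangleq\sum_lc_{j,l}e^{-2\pi il(t+j)/D}.\tag{4}$$
Every $\mathcal H_c$ commutes with $\mathcal T_D$ and with multiplication by $1$-periodic functions. In particular, signals whose supports are disjoint modulo $1$ have orthogonal responses.

For integers $p>q\ge1$, put $\eta\triangleq qD-p$, and let $\mathcal H_c'$ be the operator (4) with $p/q$ in place of $D$. Since $|e^{iu}-1|\le2|u|^a$ for $0<a\le1$,
$$\|(\mathcal H_c-\mathcal H_c')x\|\lesssim|\eta|^a\|x\|_{Q_1}\sum_\lambda|c_\lambda|(1+|\lambda|)^{2a}.\tag{5}$$
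The Zak transform $\mathcal Zx(t,\omega)\triangleq\sum_mx(t+pm)e^{-2\pi im\omega}$ is unitary onto $L^2([0,p)\times[0,1))$, and
$$\mathcal Z\mathcal H_c'x(t,\omega)=\sum_{j=0}^{p-1}h_j(t,\omega)\,\mathcal Zx(t-j,\omega),\qquad h_j\triangleq\sum_{m,l}c_{j+pm,l}\,e^{-2\pi i(lqt/p+m\omega)}.\tag{6}$$
The $h_j$ are functions on the torus $\mathbb T\triangleq(\mathbb R/\tfrac pq\mathbb Z)\times(\mathbb R/\mathbb Z)$. We will always have $p/q\asymp1$.

The first lemma reduces stability to weights supported in a finite square.

**Lemma 1.** *Suppose that $\|\mathcal H_cy\|\ge a\|c\|_2$, with $a>0$, whenever $c$ is supported in $[0,L)^2$ and $\|c\|_1\le\rho\|c\|_2$. If the integer $L$ is at least $C\rho^2\|y\|_{Q_1}^2/a^2$, then $\sigma_y(\rho/2)\ge a/2$.*

*Proof.* By covariance, every $c$ supported in a translate of $[0,L)^2$ satisfies
$$\|\mathcal H_cy\|^2\ge a^2(\|c\|_2^2-\rho^{-2}\|c\|_1^2).$$
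Partition $\mathbb Z^2$ into such squares with a uniformly random offset, and sum this inequality over the restrictions of an arbitrary $c$. Two indices are separated with probability $O(|\lambda-\lambda'|/L)$, while $|\langle\pi(\lambda)y,\pi(\lambda')y\rangle|\lesssim\|y\|_{Q_1}^2/|\lambda-\lambda'|$. Averaging over the offset gives
$$\|\mathcal H_cy\|^2\ge a^2\|c\|_2^2-\big(a^2\rho^{-2}+C\|y\|_{Q_1}^2/L\big)\|c\|_1^2.\qquad\blacksquare$$

**Lemma 2.** *Let $L\ge2$. Let $\Sigma$ consist of the $c$ supported in $[0,L)^2$ with $\|c\|_2\le1$ and $\|c\|_1\le\rho$. Put $\Delta\triangleq\rho\sqrt N\log^2L+\rho^2\log^4L$.*

a) *Let $e_1,\dots,e_N\in L^2(\mathbb R)$, $N\le L$, have Bessel bound $O(1)$ and satisfy $\sum_\nu\|\mathcal H_ce_\nu\|^2\lesssim N$ on $\Sigma$. For independent uniform signs $\xi_\nu$,*
$$\mathbb E\sup_{c\in\Sigma}\Big|\big\|\mathcal H_c\textstyle\sum_\nu\xi_\nu e_\nu\big\|^2-\sum_\nu\|\mathcal H_ce_\nu\|^2\Big|\lesssim\Delta.$$

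b) *Let $\mu$ be a sum of $O(N)$ independent random positive measures on $\mathbb T$, each of mass at most $1$ and with expectation of density $O(1)$. With $f_c\triangleq\sum c_{m,l}e^{-2\pi i(lqt/p+m\omega)}$,*
$$\mathbb E\sup_{c\in\Sigma}\Big|\int|f_c|^2\,d(\mu-\mathbb E\mu)\Big|\lesssim\Delta.$$

*Proof.* Let $V_\lambda$ be matrices of norm $O(1)$ and size polynomial in $L$. Let $\mathcal N(u)$ be the covering numbers of $\{\sum c_\lambda V_\lambda:c\in\Sigma\}$ in operator norm. Maurey's empirical method and the matrix Khintchine inequality give $\log\mathcal N(u)\lesssim(\rho/u)^2\log^2L$. Comparison of volumes gives $\log\mathcal N(u)\lesssim L^2\log(1+C\rho/u)$. See [17] for these tools. Splitting the integral at $u=\rho/L$, we get
$$\mathcal J\triangleq\int_0^{C\rho}\sqrt{\log\mathcal N(u)}\,du\lesssim\rho\log^2L.$$

By [9, Thm. 1.4 and (2.1)], a symmetric set of matrices with Frobenius radius $d_F$ and entropy integral $\mathcal J$ satisfies
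$$\mathbb E\sup_V\big|\|V\xi\|_2^2-\|V\|_F^2\big|\lesssim d_F\mathcal J+\mathcal J^2.$$
Taking $V_\lambda\xi=\pi(\lambda)\sum\xi_\nu e_\nu$ proves a).

For b) we follow [10]. The supremum norm of $f_c$ is comparable to its maximum on a grid of $O(L^2)$ points. The bound on $\mathcal J$, for diagonal matrices, therefore applies to this norm. If $\mu_\nu$ are the summands of $\mu$, then
$$\sum_\nu\Big(\int(|f_c|^2-|f_{c'}|^2)\,d\mu_\nu\Big)^2\le4\|f_c-f_{c'}\|_\infty^2\sup_{b\in\Sigma}\int|f_b|^2d\mu.$$
By symmetrization and Dudley's inequality, the expectation $X$ in b) obeys $X\lesssim\mathcal J\sqrt{X+N}$. ∎

### B. Proof of Theorem 1, Statement a)

Here $\kappa<\infty$, so $D$ is irrational. Fix $\gamma>s$ such that
$$\beta\triangleq(\gamma+1)/s>e^\kappa.$$
Fix $\delta\in(0,1/10)$, put $\varepsilon\triangleq1/(60\gamma)$, and choose $\zeta\in(0,1/10)$ with $\kappa/\log\beta<1-5\zeta$. By (3), it suffices to find $x\in Q_s$ with $\sigma_x(\rho)\gtrsim\rho^{-\gamma'}$, where $\gamma'\to\gamma$ as $\delta\to0$.

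Let $p_n/q_n$ be the convergents of $D$ and $\eta_n\triangleq q_nD-p_n$. Then
$$\frac1{2q_{n+1}}<|\eta_n|<\frac1{q_{n+1}},\qquad\log\log\frac1{|\eta_n|}\le(\kappa+o(1))q_n.\tag{7}$$
The signal will be a sum of pieces with orthogonal responses, each responsible for a range of $\rho$. In the next two lemmas $n$ is large and is omitted from the notation.

**Lemma 3.** *Let $R\ge q^2$ be an integer and $I\subset(0,1)$ an interval of length $5/q$. There is a $y$ supported in $I+\mathbb Z$ with $\|y\|_{Q_s}\lesssim q^s$ and $\sigma_y(R^{1-\delta})\gtrsim R^{-s}$.*

*Proof.* Take a real $\phi\in C_c^\infty(-1,1)$ with $\sum_{a\in\mathbb Z}\phi(\cdot-a)^2=1$. Let $e_\nu$ run through the functions $\sqrt R\,\phi(R(t-m)-a)$ with $0\le m<pR$ and $[a-1,a+1]/R\subset I$. There are $N\asymp R^2$ of them, and their Bessel bound is $O(1)$.

If $0\le m<p$ and $mq\equiv b\pmod p$ with $0\le b<p$, then $m$ lies within $|\eta|<1/q$ of $b/q$ modulo $D$. Each $b$ occurs once. Hence any $p$ consecutive integer translates of an interval of length between $4/q$ and $5/q$ cover $\mathbb R/D\mathbb Z$ with bounded multiplicity. By (4),
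$$\sum_\nu\|\mathcal H_ce_\nu\|^2=\int\sum_j|g_j|^2\sum_\nu|e_\nu|^2\asymp R^2\|c\|_2^2.$$
Apply Lemma 2a) with $\rho=2R^{1-\delta}$ and $L=R^7$, so that $\Delta=o(R^2)$. Some $y_0=\sum\pm e_\nu$ then satisfies the hypothesis of Lemma 1 with $a\asymp R$. Moreover, $\|y_0\|_{Q_r}\lesssim R(pR)^r$ for each fixed $r\ge0$. Lemma 1 applies, and $y=R^{-1-s}y_0$ has the required properties. ∎

If $q_{n+1}$ is very large, the intervals needed for these pieces no longer fit into $(0,1)$. The next lemma covers a long range of $\rho$ with a single short interval.

**Lemma 4.** *Suppose that $\rho_0\triangleq(q\log(1/|\eta|))^{8/\delta}\le|\eta|^{-\varepsilon}$. Let $E\subset(0,\zeta/2)$ be an interval of length $1/q$. There are a signal $z$ supported in $E+\mathbb Z$ and a unitary $\mathcal W$ commuting with every $\mathcal H_c$ such that:*

1. *$\mathcal W$ fixes all signals supported in $((0,\zeta/2)\setminus E)+\mathbb Z$;*
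2. *$\mathcal W^*$ has norm at most $|\eta|^{-C_0}$ on $Q_s$, where $C_0$ depends only on $s$;*
3. *$\|\mathcal W^*z\|_{Q_s}\lesssim q^s$;*
4. *$\sigma_z(\rho)\gtrsim\rho^{-(\gamma+\delta)/(1-\delta)}$ for $\rho_0\le\rho\le|\eta|^{-\varepsilon}$.*

*Proof.* A *scale* is a power of two $\ell\in[|\eta|^{2\varepsilon},1/\rho_0]$. Put
$$L\triangleq\lceil|\eta|^{-1/4}\rceil,\qquad N_\ell\triangleq\lceil\ell^{-2+\delta}\rceil,\qquad\rho_\ell\triangleq\ell^{-1+\delta}.$$
The choice of $\rho_0$ ensures that
$$\sum_\ell\big(p\ell^\delta+\ell^{\delta/2}\log^2L\big)=o(1)\qquad(n\to\infty).\tag{8}$$
Let $\mathrm d$ be the maximum-norm distance on $\mathbb T$ modulo the $p$ translations by multiples of $(1/q,0)$.

*Step 1: Random squares.* Treat the scales in decreasing order. At scale $\ell$, divide $\mathbb T$ into a grid of cells with sides in $[\ell/2,\ell]$, and draw $N_\ell$ new independent uniform points. Each point $v$ receives a width $w_v$ and a number $A_v$, defined recursively. For a cell $Q$ of scale $\ell$, set
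$$A(Q)\triangleq\max\big(\{1\}\cup\{A_v:\ v\text{ has scale}>\ell,\ w_v\ge\ell,\ \mathrm d(v,Q)\le4w_v\}\big).$$
For a point $v\in Q$ of scale $\ell_v=\ell$, set
$$w_v\triangleq(\ell^\gamma/A(Q))^{1/s},\qquad A_v\triangleq\ell A(Q)/w_v.$$
Induction gives $A_vw_v=\ell A(Q)\le1$. Therefore
$$|\eta|^{1/4}\le\ell^\beta\le w_v\le\ell^{\gamma/s}\le\ell/4.\tag{9}$$

An earlier point $v$ influences $A(Q)$ on cells of total area $O(pw_v^2)$. In conditional expectation, scale $\ell$ thus multiplies $1+\sum(A_vw_v)^2$ by at most $1+Cp\ell^\delta$. By (8) and Markov's inequality, with probability at least $1/2$,
$$\sum_v\ell_v^{2\gamma+2}w_v^{-2s}=\sum_v(A_vw_v)^2\le4.\tag{10}$$

*Step 2: A sampling inequality.* Let $\mu_v$ be the uniform probability measure on the square with center $v$ and half-side $w_v$. Discard $v$ if another drawn point of scale at least $\ell_v$ lies within $\mathrm d$-distance $4\ell_v$. We claim that, with probability $1-o(1)$,
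$$\sum_{v\text{ retained},\ \ell_v=\ell}\int|f_c|^2d\mu_v\gtrsim N_\ell\big(\|c\|_2^2-\rho_\ell^{-2}\|c\|_1^2\big)\tag{11}$$
for all scales and all $c$ supported in $[0,L)^2$.

Fix $\ell$. It suffices to consider unit vectors in the set $\Sigma$ of Lemma 2, with $\rho=\rho_\ell$ and $N=N_\ell$. Here $\Delta/N\lesssim\ell^{\delta/2}\log^2L$.

Given the earlier scales, $\mathbb E\mu_v$ has density $\asymp1$. Indeed, the width is constant on each cell and at most $\ell/4$. At any location, the cell containing it therefore contributes at least $1/(4|\mathbb T|)$, and at most nine cells contribute, each at most $1/|\mathbb T|$. By Lemma 2b), the sum over *all* points of scale $\ell$ is $\gtrsim N$, up to a uniform error of expectation $O(\Delta)$.

To bound the discarded part, mark each point of scale $\ell$ independently with probability $1/2$. Let $Y$ consist of the unmarked points and all points of earlier scales. Write $Y_a$ for its $a$-neighborhood with respect to $\mathrm d$. With probability at least $1/4$, a given discarded point is marked and lies in $Y_{4\ell}$.

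Condition on the marking and on $Y$, and apply Lemma 2b) to the measures $1_{Y_{4\ell}}(v)\mu_v$ with $v$ marked. The expected supremum of the discarded part is then
$$\lesssim\Delta+N\,\mathbb E\sup_{c\in\Sigma}\int_{Y_{5\ell}}|f_c|^2.$$
The set $Y_{5\ell}$ is the union of $p$ translates of a union of $O(N)$ independent uniformly placed squares of side $10\ell$. The class $\{f_c:c\in\Sigma\}$ is translation invariant. So Lemma 2b) bounds the last expectation by $Cp\ell^2(N+\Delta)\lesssim p\ell^\delta$. The claim follows from (8) and Markov's inequality.

Fix a realization satisfying (10) and (11). From now on, only retained points are considered.

*Step 3: Few squares overlap.* Say that $v$ and $v'$ *overlap* if $\mathrm d(v,v')\le2w_v+2w_{v'}$. Let $v_1,\dots,v_J$ be the other points that overlap a given $v$ and have scales $\ell_1\ge\dots\ge\ell_J\ge\ell_v$. Write $w_j$ and $Q_j$ for their widths and cells. By the discarding rule and (9),
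$$4\ell_{j+1}<\mathrm d(v_j,v_{j+1})\le2w_j+\tfrac32\ell_{j+1}.$$
Thus $w_j>\ell_{j+1}$ and $\mathrm d(v_j,Q_{j+1})\le4w_j$, so that $A(Q_{j+1})\ge A_{v_j}$. Since $\gamma>s$,
$$(\ell_{j+1}/w_{j+1})^s=A(Q_{j+1})\,\ell_{j+1}^{s-\gamma}\ge A_{v_j}w_j^{s-\gamma}=(\ell_j/w_j)^{\gamma+1}.$$
The ratio $\ell_j/w_j$ is therefore raised at least to the power $\beta$ at each step. It always lies in $[4,1/|\eta|]$. By (7),
$$J\le1+\frac{\log\log(1/|\eta|)}{\log\beta}\le(1-5\zeta)q.\tag{12}$$

*Step 4: A stable signal.* A point $v=(t,\omega_v)$ has $q$ lifts $t+ap/q\in[0,p)$, whose fractional parts are spaced by $1/q$. At least $(1-4\zeta)q-1$ of these fractional parts lie in $[2\zeta,1-2\zeta]$.

In order of decreasing scale, choose such a lift $t_v$ so that the squares with centers $(t_v,\omega_v)$ and half-sides $2w_v$ are disjoint modulo $\mathbb Z^2$. This is possible by (12): an earlier point excludes at most one lift, and excludes none unless it overlaps $v$.

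Take an even $\psi\in C_c^\infty(-2,2)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]$. For $0\le t<p$ and $m\in\mathbb Z$, define
$$e_v(t+pm)\triangleq\psi\Big(\frac{t-t_v}{w_v}\Big)\hat\psi(w_vm)e^{2\pi i\omega_vm},\qquad y\triangleq\sum_v\ell_v^{\gamma+1}e_v.$$
By Poisson summation, $\mathcal Ze_v$ is the bump $w_v^{-1}\psi((t-t_v)/w_v)\psi((\omega-\omega_v)/w_v)$, periodized in $\omega$. Its Sobolev $H^s$-norm is $O(w_v^{-s})$.

For disjointly supported functions, the squared Sobolev–Slobodeckij norm of the sum is at most twice the sum of the squared norms. Also, $\|y\|_{Q_s}\lesssim p^s\|\mathcal Zy\|_{H^s}$ when $\mathcal Zy$ is supported in $\zeta\le t\le p-\zeta$. This is immediate for integer $s$ and follows in general by interpolation with a cutoff. Hence (10) gives $\|y\|_{Q_s}\lesssim q^s$.

Insert $y$ into (6). The terms belonging to different pairs $(j,v)$ have disjoint supports. Apply (11) to each $h_j(\cdot+j,\cdot)$ and sum over $j$. For $c$ supported in $[0,L)^2$, this yields
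$$\|\mathcal H_c'y\|^2\gtrsim\ell^{2\gamma+\delta}\big(\|c\|_2^2-\rho_\ell^{-2}\|c\|_1^2\big).$$
Let $\|c\|_1\le\rho_\ell\|c\|_2/2$. Since $q\le1/\ell$, the error (5) with $a=1$ is $O(|\eta|^{1/2}\ell^{-1-s}\|c\|_2)$. Our choice of $\varepsilon$ gives $\ell^{-2\gamma-2s-3}=o(|\eta|^{-1/4})$. So this error is negligible and Lemma 1 applies. We obtain
$$\sigma_y(\rho_\ell/4)\gtrsim\ell^{\gamma+\delta}\qquad\text{for every scale }\ell.\tag{13}$$

*Step 5: The signal has small approximate rank.* Assume $\eta>0$. Otherwise, replace $(p,\eta)$ by $(-p,-\eta)$ in the following description of fibers. Every real number has a unique representation
$$u+m\eta+k+mp,\qquad0\le u<\eta,\quad0\le u+m\eta<1,\quad m,k\in\mathbb Z.$$
The *fiber* $f_{u,k}$ of a signal $f$ is the vector of its values at these points, indexed by $m$. All fibers of $y$ are supported in $\mathcal M_0\triangleq\{m:m\eta\in[\zeta,1-\zeta]\}$.

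Up to a unimodular factor, a nonzero fiber of $e_v$ has the form
$$m\mapsto\psi\Big(\frac{u+m\eta-\{t_v\}}{w_v}\Big)\,\hat\psi\big(w_v(m+m_0)\big)\,e^{\pm2\pi i\omega_vm},$$
where $\{t_v\}$ is the fractional part and the sign is the same for all fibers. It is supported in an interval of $O(w_v/\eta)$ indices that does not depend on $(u,k)$. Divide this interval into $O(w_v^2/\eta)$ blocks of length at most $1/w_v$.

Fix a large integer $K$, and put $d\triangleq\lceil\log(1/\eta)\rceil$. On each block, Taylor's formula approximates the first factor by a polynomial of degree less than $K$, with error $O((\eta/w_v^2)^K)=O(\eta^{K/2})$. It approximates the second by a polynomial of degree less than $d$, with error $O((4\pi)^d/d!)=O(\eta^K)$.

Let $V\subset\mathbb C^{\mathcal M_0}$ be spanned by the restrictions of $m^je^{\pm2\pi i\omega_vm}$, $0\le j<K+d$, to the blocks of $v$, for all $v$. Then
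$$\dim V\lesssim\frac d\eta\sum_vw_v^2\lesssim\frac d\eta\,\rho_0^{-\delta}=o\Big(\frac1{q\eta}\Big).$$
There are at most $1/\eta$ points $v$. Fibers with $|k|>\eta^{-3}$ have total energy $O(\eta^K)$, because $\hat\psi$ decays rapidly. Consequently,
$$\int_0^\eta\sum_k\operatorname{dist}(y_{u,k},V)^2\,du\lesssim\eta^{K-5}.\tag{14}$$

*Step 6: Moving the signal into $E$.* Let $\mathcal E$ consist of the $m$ with $m\eta$ in the middle third of $E$. Let $(Sa)_m\triangleq a_{m-1}$ on $\ell^2(\mathbb Z)$. Since $2\dim V\le|\mathcal E|$, there is a unitary $W_0$ that maps $V+SV$ into $\mathbb C^{\mathcal E}$ and acts only on the coordinates $\mathcal M_0\cup(\mathcal M_0+1)\cup\mathcal E$.

Put $W_1\triangleq S^{-1}W_0S$ and $\mathcal E'\triangleq\mathcal E\cup(\mathcal E-1)$. Both $W_0$ and $W_1$ map $V$ into $\mathbb C^{\mathcal E'}$. Choose a unitary $X_1$, acting only on $\mathcal E'$, with $X_1W_0=W_1$ on $V$. Then $X_2\triangleq W_0^{-1}X_1^{-1}W_1$ fixes $V$ pointwise. Let $\theta$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Using principal powers, define
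$$W(u)\triangleq X_1^{\theta(u/\eta)}\,W_0\,X_2^{\theta(u/\eta)},\qquad0\le u\le\eta.$$
This path joins $W_0$ to $W_1$, and every $W(u)$ maps $V$ into $\mathbb C^{\mathcal E'}$.

Let $\mathcal W$ act on the fiber $(u,k)$ by $W(u)$. It is unitary and has property 1. Explicitly,
$$\mathcal W=\sum_{|j|\le1/\eta}b_j\,\mathcal T_{j(p+\eta)},\qquad b_j(u+m\eta)=W(u)_{m,m-j},$$
with $1$-periodic $b_j$. As $p+\eta\in D\mathbb Z$, it commutes with every $\mathcal H_c$.

The identity $W_1=S^{-1}W_0S$ makes $b_j$ smooth across the points $m\eta$, and its $r$th derivative is $O(\eta^{-r})$. Thus $\mathcal W$ and $\mathcal W^*$ have norm at most $\eta^{-C(r)}$ on $Q_r$, first for integer $r$ and then by interpolation. This gives property 2.

Let $\chi$ be a smooth $1$-periodic cutoff supported in $E+\mathbb Z$, equal to $1$ on the middle half of $E$, with $r$th derivative $O(q^r)$. Put $z\triangleq\chi\mathcal Wy$. By (14), $\|y-\mathcal W^*z\|^2\lesssim\eta^{K-5}$. Also $\|y-\mathcal W^*z\|_{Q_{2s}}\le\eta^{-C}$, with $C$ independent of $K$. Since $\|f\|_{Q_s}^2\lesssim\|f\|\,\|f\|_{Q_{2s}}$, a sufficiently large $K$ gives
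$$\|y-\mathcal W^*z\|_{Q_s}\le\eta.$$
Property 3 follows, as does $\sigma_z(\rho)\ge\sigma_y(\rho)-\rho\eta$. Property 4 now follows from (13), with $\ell$ the largest scale for which $\rho_\ell\ge4\rho$. ∎

*Assembly of the probing signal.* Put $C_1\triangleq4C_0+s+1$ and $B\triangleq\max\{8,C_1\}/\delta$. Level $n$ will cover $q_n^B\le\rho\le q_{n+1}^B$. Call $n$ *resonant* if the interval
$$\big[(q_n\log(1/|\eta_n|))^B,\ |\eta_n|^{-\varepsilon}\big]$$
is nonempty. In that case Lemma 4 covers this interval with a pair $(z_n,\mathcal W_n)$. Otherwise, set $z_n=0$ and $\mathcal W_n=\mathrm{Id}$.

In either case, the rest of level $n$ lies in two intervals on each of which $\log\log\rho$ varies by $O(\log q_n)$, by (7). We can therefore choose $O(\log q_n)$ integers $R\ge q_n^B$ so that every remaining $\rho$ lies in some $[R^{1-2\delta},R^{1-\delta}]$. Lemma 3 provides corresponding pieces $y_{n,R}$.

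The intervals $I$ and $E$ used at level $n$ have total length $O(q_n^{-1}\log q_n)$. This is summable because $q_n$ grows at least geometrically. Starting at a large level $n_0$, we may thus place all intervals disjointly in $(0,\zeta/2)$. Define
$$\mathcal U_n\triangleq\mathcal W_{n_0}^*\cdots\mathcal W_{n-1}^*,\qquad x\triangleq\sum_{n\ge n_0}q_n^{-C_1}\,\mathcal U_n\Big(\mathcal W_n^*z_n+\sum_Ry_{n,R}\Big).$$
For resonant $m$ we have $q_{m+1}\ge q_m^2$. Property 2 and (7) then bound the norm of $\mathcal U_n$ on $Q_s$ by $q_n^{4C_0}$. Hence the series converges in $Q_s$.

By property 1, the sum over $n<m$ equals $\mathcal U_m\sum_{n<m}q_n^{-C_1}(z_n+\sum_Ry_{n,R})$. The pieces inside this sum have disjoint supports modulo $1$, so
$$\|\mathcal H_cx\|^2=\sum_nq_n^{-2C_1}\Big(\|\mathcal H_cz_n\|^2+\sum_R\|\mathcal H_cy_{n,R}\|^2\Big).$$
At level $n$ we have $q_n^{-C_1}\ge\rho^{-\delta}$. Therefore $\sigma_x(\rho)\gtrsim\rho^{-\delta-(\gamma+\delta)/(1-2\delta)}$ for $\rho\ge q_{n_0}^B$, and by monotonicity for all $\rho\ge1$. ∎

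### C. Proof of Theorem 1, Statement b)

Let $x\in Q_s$ satisfy (3). Constants may now depend on $x$ and $\gamma$. We show that $\gamma\ge s$ and $\gamma+1\ge se^\kappa$.

*Step 1: $\gamma\ge s$.* Let $\mathcal V$ be the short-time Fourier transform with window $2^{1/4}e^{-\pi t^2}$. By [18], the quadratic form $\int_{\pi|z|^2>n}|\mathcal Vf|^2$ is diagonal in the Hermite basis. Its $k$th entry is $e^{-n}\sum_{j\le k}n^j/j!$, which is at least $1/2$ for $k\ge n$.

Fix $b\in(1,D)$. Let $F$ index the lattice points in the centered disk of radius $R$, and let $\mathcal P$ project onto the first $n=\lceil b\pi R^2\rceil$ Hermite functions. For $\lambda\in F$,
$$\|(\mathrm{Id}-\mathcal P)\pi(\lambda)x\|^2\le2\int_{|z|>(\sqrt b-1)R}|\mathcal Vx|^2\lesssim R^{-2s}.$$
For large $R$, the kernel of $c\mapsto\mathcal P\mathcal H_cx$ in $\mathbb C^F$ has dimension $\gtrsim R^2$. On this kernel, $c\mapsto\mathcal H_cx$ has squared Hilbert–Schmidt norm $O(R^{2-2s})$. Some unit vector thus satisfies $\|\mathcal H_cx\|\lesssim R^{-s}$ and $\|c\|_1\lesssim R$. Hence $\gamma\ge s$.

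*Step 2: Reduction to a matrix function.* Put $\beta\triangleq(\gamma+1)/s>1$. Let $q$ be large and let $p$ be the integer nearest to $qD$. We derive a contradiction from
$$|\eta|\le\exp(-q^2\beta^q).\tag{15}$$
This will prove $\kappa\le\log\beta$, as required.

Consider the $q\times p$ matrix $M(t,\omega)\triangleq(\mathcal Zx(t+ap/q-j,\omega))_{0\le a<q,\,0\le j<p}$. By (6),
$$\|\mathcal H_c'x\|^2=\int_0^{p/q}\!\!\int_0^1|Mh|^2,\qquad h\triangleq(h_j)_j.$$
We perform Gaussian elimination on $M$ over a shrinking sequence of squares.

For a matrix function $F$ on a square $Q$, rescale $Q$ to the unit square. Denote the resulting $L^2$-norm, $H^s$-norm, and top-order Sobolev–Slobodeckij seminorm by $\|F\|_{0,Q}$, $\|F\|_Q$, and $|F|_Q$, using Frobenius norms. We need the following standard facts for $s>1$:

- $\|F\|_Q\asymp\|F\|_{0,Q}+|F|_Q$, and $\|F\|_{Q'}\lesssim\|F\|_Q$ for subsquares $Q'\subset Q$.
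- $H^s$ is an algebra and embeds into a space of Hölder continuous functions.
- If $|f|\ge1$ on $Q$, then $\|1/f\|_Q$ is bounded by a fixed polynomial in $\|f\|_Q$.

Interpolation from integer $s$ also gives $\|M\|_{[0,1]^2}\le q^C$.

For $k=0,\dots,q$, we construct a square $B_k\subset[0,1]^2$ of side $r_k$ and a $p\times(p-k)$ matrix function $N_k$ on $B_k$. The matrix $N_k$ will contain an identity submatrix of order $p-k$, and $MN_k$ will have at least $k$ zero rows. With $K_k\triangleq q^{C_2(k+1)}$, we will have
$$\|N_k\|_{B_k}\le K_k,\qquad\|MN_k\|_{B_k}\le K_kr_k^{s-1},\qquad\log\frac1{r_k}\le C_3(\beta^k-1)\,q\log q.\tag{16}$$
Here $C_2$ is chosen first, then $C_3$, and then $q$. Start with $B_0=[0,1]^2$ and $N_0=\mathrm{Id}$.

*Step 3: Stability keeps $MN_k$ from being small.* Suppose that stage $k$ has been reached. Write $r=r_k$, $F=MN_k$, and $m=\|F\|_{0,B_k}$.

Let $h$ be the first column of $N_k$ multiplied by a fixed smooth bump rescaled to $B_k$. Such a column exists because $p>q$. Let $c$ be the corresponding weights. The identity submatrix gives $\|c\|_2\gtrsim r$, and $\|\mathcal H_c'x\|\lesssim rm$. Scaling gives
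$$\sum_{\nu\in\mathbb Z^2}(1+r|\nu|)^{2s}|\hat h(\nu)|^2\lesssim r^2K_k^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_\lambda|c_\lambda|(1+|\lambda|)^{2a}\le q^CK_kr^{-2a}$$
for $a=0$ and for $a=a_0\triangleq\min\{1,(s-1)/4\}$. Now (3) and (5) imply
$$\big(r/(q^CK_k)\big)^\gamma\lesssim m+q^CK_k|\eta|^{a_0}r^{-1-2a_0}.$$
By (15) and (16), $\log(qK_k/r)=o(\log(1/|\eta|))$, so the last term is negligible. It vanishes if $\eta=0$. Therefore
$$m\ge r^\gamma q^{-Cq},\tag{17}$$
with $C$ independent of $C_3$.

*Step 4: Elimination.* Let $k<q$. Divide $B_k$ into $n^2$ equal squares $Q$, where
$$n\triangleq\big\lceil(K_kr^{s-1}/m)^{1/s}\big\rceil.$$
The average of $\|F\|_{0,Q}^2$ is $m^2$. The average of $|F|_Q^2$ is at most $n^{-2s}|F|_{B_k}^2\le m^2$. Some $Q$ thus satisfies $2\|F\|_{0,Q}^2\ge m^2+|F|_Q^2$. For $m'\triangleq\|F\|_{0,Q}$, we obtain
$$\|F\|_Q\lesssim m',\qquad0<m'\le nm\lesssim K_k(r/n)^{s-1}.$$
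Some entry $F_{aj}$ has modulus at least $m'/p$ at a point of $Q$. By Hölder continuity, $|F_{aj}|\ge m'/(2p)$ on a subsquare $B_{k+1}$ of side $r_{k+1}=q^{-C}r/n$. Consequently, $\|F/F_{aj}\|_{B_{k+1}}\le q^C$.

From each column $j'\ne j$ of $N_k$, subtract $F_{aj'}/F_{aj}$ times column $j$. Then delete column $j$ and call the result $N_{k+1}$. It contains an identity submatrix of order $p-k-1$. The matrix $MN_{k+1}$ retains the earlier zero rows and has the new zero row $a$. Moreover,
$$\|N_{k+1}\|_{B_{k+1}}\le q^CK_k,\qquad\|MN_{k+1}\|_{B_{k+1}}\le q^Cm'\le q^{C'}K_kr_{k+1}^{s-1}.$$
These constants do not depend on $C_2$ or $C_3$, which allows us to fix $C_2$. By (17),
$$r_{k+1}^s\ge q^{-C}rm/K_k\ge r^{\gamma+1}q^{-C''q}.$$
Thus $\log(1/r_{k+1})\le\beta\log(1/r_k)+C''q\log q$. Taking $C_3=C''/(\beta-1)$ completes the induction.

At stage $q$, all rows of $MN_q$ vanish. This contradicts (17). ∎

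## V. Proof of Theorem 2

We keep the normalization $\Xi=\mathbb Z\times D^{-1}\mathbb Z$. For $x\in S_0$, the map $c\mapsto\mathcal H_cx$ is bounded from $\ell^2$ to $L^2$ [16].

### A. Proof of Theorem 2, Statement a)

The chirp $\epsilon_b\triangleq e^{\pi ib^2/m}$, $0\le b<m$, satisfies
$$\sup_{|z|=1}\Big|\sum_b\epsilon_bz^b\Big|\lesssim\sqrt m,\qquad\Big|\sum_{b=0}^{m-1-h}\overline{\epsilon_b}\,\epsilon_{b+h}\Big|\le\sqrt m\quad(0<h<m).\tag{18}$$
The first bound is van der Corput's second-derivative estimate. The second sum is geometric and is at most $\min\{h',m/(2h')\}$, where $h'=\min\{h,m-h\}$.

Choose disjoint open intervals $I_k\subset(0,1)$ of length $1/(2k^2)$, $k\ge1$. For given $k$, take $n\lesssim k^2$ smooth functions $\phi_a\ge0$, each supported in an interval of length $|I_k|/2$, such that
$$\sum_a\sum_{j\in\mathbb Z}\phi_a(t+jD)^2=1,\qquad\|\phi_a\|_{S_0}\lesssim k^C.$$
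Put $m\triangleq n^4k^{2k}$, and let $M_k$ be a positive integer specified below.

The group $M_k\mathbb Z+D\mathbb Z$ is dense in $\mathbb R$. We can therefore find $u_a,v_a\in D\mathbb Z$ and arbitrarily large $d_a,N_a\in M_k\mathbb Z$ such that $\mathcal T_{u_a+bv_a}\phi_a$ is supported in $I_k+d_a+bN_a$ for $0\le b<m$. Arrange that $N_{a+1}>mN_a>0$ and that all the integers $d_a+bN_a$ are distinct. Define
$$x_k\triangleq m^{-1/2}\sum_{a,b}\epsilon_b\,\mathcal T_{u_a+bv_a}\phi_a,\qquad x\triangleq\sum_k2^{-k}\frac{x_k}{\|x_k\|_{S_0}}.$$
Then $x\in S_0$. The responses to the $x_k$ are orthogonal, so
$$\|\mathcal H_cx_k\|\le e^{Ck\log(2k)}\|\mathcal H_cx\|.\tag{19}$$

Put $X\triangleq L^2(\mathbb R/D\mathbb Z)$. As in (4), define $\mathcal A_kg\triangleq\sum_j\mathcal T_j(g_jx_k)$ for $g\in\ell^2(\mathbb Z;X)$. The same map with $\phi_a$ in place of $x_k$ is a contraction. As the $g_j$ are $D$-periodic, the first bound in (18) gives $\|\mathcal A_k\|\lesssim n$.

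The operator $\mathcal G_k\triangleq\mathcal A_k^*\mathcal A_k$ has the form
$$(\mathcal G_kg)_j(t)=\sum_{d\in\mathbb Z}\psi_{k,d}(t)\,g_{j-d}(t+d),\qquad\psi_{k,d}(t)\triangleq\sum_l\overline{x_k(t+lD)}\,x_k(t+lD+d).$$
By construction, $\psi_{k,0}=1$. A pair of bumps contributes to $\psi_{k,d}$ only if $d=d_{a'}+b'N_{a'}-d_a-bN_a$. For $a\ne a'$, this determines $(b,b')$, and the contribution is at most $1/m$. For $a=a'$ and $d\ne0$, the contribution is $1/m$ times an autocorrelation from (18), times a function bounded by $1$. Hence
$$|\psi_{k,d}|\le n^2m^{-1/2}=k^{-k}\qquad(d\ne0).$$

Let $\Omega_k\triangleq\{d:\psi_{k,d}\ne0\}$, a finite subset of $M_k\mathbb Z$. Choose $M_k>2\sum_{j<k}\max_{d\in\Omega_j}|d|$. Every element of $\Omega_1+\dots+\Omega_k$ then has a unique representation. It follows that
$$\mathcal P_k\triangleq(\mathrm{Id}-\mathcal G_1)\cdots(\mathrm{Id}-\mathcal G_k)$$
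has norm at most $\prod_{j\le k}j^{-j}$ from $\ell^1(\mathbb Z;X)$ to $\ell^\infty(\mathbb Z;X)$. Its norm on $\ell^2(\mathbb Z;X)$ is at most $e^{Ck\log(2k)}$.

Let $r<2$ and let $r'$ be its conjugate exponent. By interpolation, the norm of $\mathcal P_k$ from $\ell^r(\mathbb Z;X)$ to $\ell^{r'}(\mathbb Z;X)$ is at most $e^{-a_rk^2\log k}$ for large $k$, with $a_r>0$.

With $\mathcal P_0=\mathrm{Id}$, we have $\mathrm{Id}=\mathcal P_k+\sum_{j\le k}\mathcal P_{j-1}\mathcal A_j^*\mathcal A_j$. Apply this identity to the sequence $g$ in (4) and take the inner product with $g$. Using (19) and $\|g\|_{\ell^r(\mathbb Z;X)}\le\sqrt D\|c\|_r$, with equality for $r=2$, we find
$$\|c\|_2^2\le e^{-a_rk^2\log k}\|c\|_r^2+e^{Ck\log k}\|\mathcal H_cx\|\,\|c\|_2.$$
Take $k=\lceil C_r'\sqrt{\log\rho/\log\log\rho}\,\rceil$ with $C_r'$ large. The first term is then at most $\|c\|_2^2/2$, and the statement follows. ∎

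### B. Proof of Theorem 2, Statement b)

Let $x\ne0$, $\mathcal Ac\triangleq\mathcal H_cx$, and $\mathcal G\triangleq\mathcal A^*\mathcal A$. The map $\mathcal A$ intertwines the twisted translations of $\ell^2(\mathbb Z^2)$ with the $\pi(\lambda)$. If it were injective, the isometry in its polar decomposition would produce an orthonormal Gabor system on $\Xi$. This is impossible, since Gabor Riesz sequences have density at most $1$ [19].

The projection $\Pi$ onto $\ker\mathcal A$ is thus nonzero. It commutes with the twisted translations, so $\Pi\delta_0\ne0$.

On both $\ell^1$ and $\ell^2$, the norm of $\mathcal G$ is at most $K\triangleq\sum_\lambda|\langle\pi(\lambda)x,x\rangle|<\infty$. Define a polynomial of degree $d$ by
$$P_d(\sin^2\phi)\triangleq\frac{\sin((2d+1)\phi)}{(2d+1)\sin\phi}.$$
It satisfies $P_d(0)=1$ and $\sqrt u\,|P_d(u)|\le1/(2d+1)$ on $[0,1]$. By the Chebyshev recurrence, its coefficients have absolute sum at most $C^d$. Hence $c\triangleq P_d(\mathcal G/K)\delta_0$ obeys
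$$\|c\|_2\ge\|\Pi\delta_0\|_2,\qquad\|c\|_1\le C^d,\qquad\|\mathcal H_cx\|\le\sqrt K/(2d+1).$$
Taking $d$ to be a small multiple of $\log\rho$ completes the proof. ∎

### C. Proof of Theorem 2, Statement c)

We may assume $\alpha\le D/2$. Write $D=p/q$, not necessarily in lowest terms, with $q<2\lfloor\alpha q\rfloor\le p$. Then $\mathcal H_c'=\mathcal H_c$.

Consider the matrix $M$ of Section IV-C. After multiplication by a smooth cutoff supported in $(0,1)^2$, its entries have absolutely convergent Fourier series. This holds because lattice samples of the short-time Fourier transform of $x\in S_0$, with a smooth compactly supported window, are summable [16].

Keep $2\lfloor\alpha q\rfloor$ columns of $M$, and take a minor of maximal order that does not vanish identically on $(0,1)^2$. There are more columns than rows. Cramer's rule therefore gives a kernel vector that is polynomial in the entries and not identically zero. If all entries vanish, take a constant vector.

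Multiplying by a smooth cutoff, we obtain a nonzero $c\in\ell^1$ with $\mathcal H_cx=0$, whose delays occupy at most $2\lfloor\alpha q\rfloor$ residue classes modulo $p$. Each class has density $D/p=1/q$. Splitting the classes into two equal groups gives $c=c'-c''$, where both supports have upper density at most $\alpha$ and $\mathcal H_{c'}x=\mathcal H_{c''}x$. ∎

## VI. Identification from noisy responses

The exponents above are attained by a convex program. Suppose that we observe $y$ with $\|y-\mathcal H_cx\|\le\epsilon$. Let $c^*$ minimize $\|b\|_1$ subject to $\|y-\mathcal H_bx\|\le\epsilon$. A minimizer exists by weak-$*$ compactness. Then $\|c^*-c\|_1\le2\|c\|_1$ and $\|\mathcal H_{c^*-c}x\|\le2\epsilon$, so (2) gives
$$\|c^*-c\|_2\le2C\,\epsilon^\vartheta\|c\|_1^{1-\vartheta}.$$
Conversely, suppose that some method has error $O(\epsilon^\vartheta)$ uniformly on the unit ball of $\ell^1$. Then (2) holds, because $c$ and $0$ can produce the same observation at noise level $\|\mathcal H_cx\|$. Theorem 1b) therefore applies to every identification method.

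If $c$ has at most $K$ nonzero entries, minimality also gives $\|c^*-c\|_1\le2\sqrt K\|c^*-c\|_2$. The error is then at most $2\epsilon/\sigma_x(2\sqrt K)$. On a lattice of irrational density, the signal of Theorem 2a) thus recovers every $K$-path system with error $K^{o(1)}\epsilon$, wherever its paths lie on the lattice.
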